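# DIMENSION-INDEPENDENT ITERATION BOUNDS FOR BOX CONSTRAINED OPTIMIZATION UNDER A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds independent of the dimension are established for the number of unconstrained problems needed to solve a bound constrained problem that obeys a maximum principle. The main case is a strictly convex quadratic with lower bounds whose Hessian has nonpositive off-diagonal entries and nonnegative row sums, as in standard discretizations of the obstacle problem. Let $\Delta$ be the sup-norm distance between the unconstrained and constrained minimizers, let $0<\epsilon<\Delta$, and let $J=\lceil\log_2(\Delta/\epsilon)\rceil$. A primal active set algorithm reaches sup-norm error $\epsilon$ after at most $1+J(J+5)/2$ unconstrained minimizations. With a diagonal proximal term, $1+5J$ minimizations suffice. Neither bound involves the dimension, the condition number, or strict complementarity. The order $J$ is optimal among dimension-independent bounds for deterministic methods that access the Hessian through such subproblems. For a convex cost with a diagonally dominant Hessian on a bounded box, a third algorithm needs a number of regularized unconstrained minimizations that is polylogarithmic in the accuracy, the size of the box, and a gradient bound.

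**Key words.** box constrained optimization, active set algorithm, obstacle problem, M-matrix, maximum principle, mesh independence, degenerate optimization

**AMS subject classifications.** 90C20, 90C33, 90C60, 65K15

## 1. Introduction

We study how many unconstrained problems must be solved in order to solve the box constrained problem

$$\min\{f(x):x\in\mathcal B\},\qquad \mathcal B=\{x\in\mathbb R^n:l\le x\le u\}.\tag{1.1}$$

Our sharpest results concern the special case

$$\min\left\{f(x)=\tfrac12x^{\mathsf T}Ax-b^{\mathsf T}x:\ x\ge0\right\},\tag{1.2}$$

where $A$ is symmetric and positive definite with nonpositive off-diagonal entries. Such matrices arise in the standard discretizations of the obstacle, elastic-plastic torsion, and journal bearing problems, which are among the main applications of large-scale active set methods [18, 21].

We first review what is known. Polyak [25] explores each face with the conjugate gradient method, and Moré and Toraldo [21] select the face by gradient projection. The active set algorithm of Hager and Zhang [18] accepts a broad class of unconstrained solvers. They prove that when the iterates converge to a point satisfying the strong second-order sufficient condition, only the unconstrained solver is eventually used, even if the point is degenerate. Their theorem does not bound the number of subproblems that come first.

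That number can grow with the mesh. Take $A=\operatorname{tridiag}(-1,2,-1)$ and $b=(1,0,\dots,0)^{\mathsf T}$, so that $x_i^*=1-i/(n+1)$. Starting from $x=0$, a gradient projection step advances the last positive component by at most one position, and minimization on a face does not advance it. Hence about $n/2$ gradient projection steps are needed to bring the sup-norm error below $1/2$, however accurately the faces are explored. Linear rates for related methods depend on the condition number [15]. A recent combination of conjugate gradients and block pivoting with finite termination is given in [26]. For general convex quadratics, classical active set methods can take exponentially many steps [14].

For (1.2), the solution is the least element of a polyhedron [13], and Chandrasekaran's algorithm [8] finds it with at most $n$ linear systems. The primal-dual active set method [19], also known as policy iteration, is locally superlinear and has an iteration bound linear in $n$ [6]. Multigrid methods are surveyed in [17]. The global rates of Tai [27] and Badea [1] use a mesh hierarchy and deteriorate as it is refined. Mesh-independent iteration counts are reported for the proximal Galerkin method [20], in which each iteration is a nonlinear system. Interior point methods need $O(\sqrt n\log(1/\epsilon))$ linear systems [23], and Vladu [28] reduced the factor $\sqrt n$ to $n^{1/3}$, up to logarithms, for problem (1.2). Chen, Peng, and Wang [9] solve the graph Laplacian case in nearly linear time, using a randomized recursive graph construction in place of a reduction to unconstrained problems.

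In this paper, the dependence on $n$ is removed. Suppose that $A$ has nonnegative row sums, which can be arranged by a diagonal scaling. Let $\Delta=\|A^{-1}b-x^*\|_\infty$ and $J=\lceil\log_2(\Delta/\epsilon)\rceil$, where $0<\epsilon<\Delta$. We prove the following.

- A primal active set algorithm with the usual ratio test solves (1.2) to sup-norm error $\epsilon$ with at most $1+J(J+5)/2$ unconstrained minimizations (Theorem 3.2).
- With a diagonal proximal term, every five minimizations halve the error bound, so $1+5J$ suffice (Theorem 4.2). Thus 101 linear systems give an error of at most $10^{-6}\Delta$, for every dimension and condition number, with or without degeneracy.
- In sufficiently high dimension, every deterministic method that accesses $A$ through such systems needs at least $\frac14\log_2(\Delta/\epsilon)-\frac74$ of them on some instance (Theorem 5.1).
- For a convex $f$ with a diagonally dominant Hessian and finite two-sided bounds, $O(1+\log^2(GR/\epsilon^2))$ regularized unconstrained minimizations reduce the projected gradient to $\epsilon$ (Theorem 6.3). Here $R$ is the width of the box, $G$ bounds the gradient, and $\epsilon$ is at most $G$ and the shortest side of the box. The theorem also covers other convex costs, in terms of a sup-norm stability constant.

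To our knowledge, no global bound that is polylogarithmic in the accuracy and smaller than a power of $n$ was previously known for the number of linear systems in (1.2), without a condition number bound or a mesh hierarchy. Our bounds count subproblems. The cost of each subproblem still depends on its size and on the solver.

The analysis was suggested by two features of [18]. One is the set of undecided indices, whose gradient component is significant although the variable is not near its bound. The other is the observation that a variable need not reach its bound, provided that it is close enough relative to the current error. In [18] the undecided set becomes empty asymptotically. We freeze the variables that are close to their bounds, drive an analogous set to be empty, and bound the number of steps that this takes.

Several ingredients are classical. Nearly active constraints are used by Bertsekas [5], successive halving of a complementarity tolerance is used in [16], and proximal weights proportional to the gradient appear in the affine scaling method of Coleman and Li [11]. Section 6 uses an exponential penalty [12], together with the stability of exponentials on sup-norm balls that was exploited for matrix scaling in [10].

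Section 2 collects the consequences of the maximum principle. Sections 3 and 4 analyze the two active set algorithms, and section 5 gives the lower bound. Section 6 treats nonlinear costs and two-sided bounds, and section 7 treats costs that have a diagonally dominant preconditioner.

We use the following notation. The gradient is the column vector $g(x)$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. The $i$th component of the iterate $x_k$ is $x_{ki}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the sup-norm; matrices carry the induced norms. As in [18], $P$ is the projection onto $\mathcal B$ and $d^1(x)=P(x-g(x))-x$.

## 2. The maximum principle

In sections 2–5 we consider (1.2) under the following assumptions.

M1. $A$ is symmetric and positive definite, and $a_{ij}\le0$ for $i\ne j$.

M2. $A\mathbf 1\ge0$.

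The solution $x^*$ is characterized by $x^*\ge0$, $g(x^*)\ge0$, and $x_i^*g_i(x^*)=0$ for each $i$. Define

$$\mathcal S=\{x:x\ge0,\ g(x)\ge0\},\qquad z=A^{-1}b,\qquad \Delta=\|z^-\|_\infty .$$

Given $\bar x\in\mathcal S$, $\delta\ge0$, and $\tau\in[0,1]$, the undecided set at $x$ is

$$\mathcal U(x;\bar x,\delta,\tau)=\{i:x_i>\delta\ \text{ and }\ g_i(x)>\tau g_i(\bar x)\}.$$

Properties P1 and P2 below are standard [4, 13].

**PROPOSITION 2.1.** *If* M1 *and* M2 *hold, then we have the following.*

P1. *Let $D\ge0$ be diagonal, let $\mathcal W$ be an index set, and let $c\ge0$. If $v_i\le c$ for $i\in\mathcal W$ and $((A+D)v)_i\le0$ for $i\notin\mathcal W$, then $v\le c\mathbf 1$.*

P2. *If $x\in\mathcal S$, then $x\ge x^*$.*

P3. *If $g(y)\ge0$, then $y\ge z$. Moreover, $z+\Delta\mathbf 1\in\mathcal S$, $z\le x^*\le z+\Delta\mathbf 1$, and $\Delta=\|z-x^*\|_\infty$.*

P4. *If $x,\bar x\in\mathcal S$ and $\mathcal U(x;\bar x,\delta,\tau)$ is empty, then*

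$$0\le x-x^*\le\delta\mathbf 1+\tau(\bar x-x^*).$$

*Proof.* For P1, let $B=A+D$ and $p=v-c\mathbf 1$. Then $p^+$ vanishes on $\mathcal W$, and by M2, $Bp\le0$ outside $\mathcal W$. Since $p^+$ and $p^-$ have disjoint supports, $(p^+)^{\mathsf T}Bp^-\le0$. Hence

$$0\ge(p^+)^{\mathsf T}Bp\ge(p^+)^{\mathsf T}Bp^+,$$

which gives $p^+=0$.

For P2, apply P1 with $D=0$, $c=0$, $v=x^*-x$, and $\mathcal W=\{i:x_i^*=0\}$.

The first claim in P3 is P1 with $v=z-y$ and $\mathcal W$ empty; in particular, $x^*\ge z$. The point $z+\Delta\mathbf 1$ is nonnegative and has gradient $\Delta A\mathbf 1\ge0$. Thus it lies in $\mathcal S$ and dominates $x^*$. Since $x^*\ge0$, we also have $\|z-x^*\|_\infty\ge\Delta$.

For P4, let $v=x-(1-\tau)x^*-\tau\bar x$ and $\mathcal W=\{i:x_i\le\delta\}$. We have $v_i\le\delta$ on $\mathcal W$, while outside $\mathcal W$,

$$(Av)_i=g_i(x)-(1-\tau)g_i(x^*)-\tau g_i(\bar x)\le0.$$

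Now apply P1 and P2. ∎

*Remark.* If only M1 holds, then $s=A^{-1}\mathbf 1$ is positive [4]. After the substitution $x_i=s_i\tilde x_i$, the Hessian has row sums $s_i>0$. Hence, at the price of one more linear system, the results of sections 3 and 4 hold in the norm $\max_i|x_i|/s_i$.

## 3. The threshold algorithm

Our first algorithm is a primal active set method. It fixes each variable that is within $\delta$ of its bound at its current value, and it halves $\delta$ after each full step. No multiplier is tested. Variables are released only through the reduction of $\delta$.

THRESHOLD ALGORITHM (TA).

Compute $z$ and $\Delta$. Set $x=z+\Delta\mathbf 1$ and $E=\Delta$.

While $E>\epsilon$

1. Set $\delta=E/2$.
2. Repeat the following until $\alpha=1$:

   a. Set $\mathcal W=\{i:x_i\le\delta\}$.

   b. Let $y$ minimize $f$ subject only to $y_i=x_i$ for $i\in\mathcal W$, and set $p=x-y$.

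   c. Let $\alpha$ be the largest number in $[0,1]$ with $x-\alpha p\ge0$, and set $x=x-\alpha p$.

3. Set $E=E/2$.

End

One pass through steps 1–3 is called a phase. In phase $j\ge1$ we have $\delta=2^{-j}\Delta$. Within a phase, we number the steps $k=0,1,\dots$, so that $x_0$ is the point at which the phase starts and $x_{k+1}=x_k-\alpha_kp_k$. A step is *blocked* if $\alpha_k<1$. The key fact is that each blocked stepsize exceeds the sum of all earlier stepsizes in the phase.

**LEMMA 3.1.** *Suppose that* M1 *and* M2 *hold, and that a phase starts at $x_0\in\mathcal S$ with $x_0-x^*\le2\delta\mathbf 1$. Then all its iterates lie in $\mathcal S$, and $p_0\ge p_1\ge\cdots\ge0$. If step $k\ge1$ is blocked, then*

$$\alpha_k>\alpha_0+\cdots+\alpha_{k-1}.\tag{3.1}$$

*Proof.* Suppose that $x_k\in\mathcal S$. The vector $p_k$ vanishes on $\mathcal W_k$ and satisfies $(Ap_k)_i=g_i(x_k)\ge0$ outside $\mathcal W_k$. By P1, $p_k\ge0$. For $i\in\mathcal W_k$, the sign condition in M1 gives $(Ap_k)_i\le0$, so $g_i(y_k)\ge g_i(x_k)\ge0$. The other components of $g(y_k)$ vanish. Thus

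$$g(y_k)\ge0.\tag{3.2}$$

Since $x_{k+1}$ is a feasible convex combination of $x_k$ and $y_k$, it lies in $\mathcal S$.

The iterates decrease, so $\mathcal W_k\subset\mathcal W_{k+1}$. The vector $v=p_{k+1}-p_k$ is nonpositive on $\mathcal W_{k+1}$. Outside this set,

$$(Av)_i=g_i(x_{k+1})-g_i(x_k)=-\alpha_kg_i(x_k)\le0.$$

By P1, $p_{k+1}\le p_k$.

If step $k$ is blocked, then there is an index $i\notin\mathcal W_k$ with $x_{k+1,i}=0$. For this index,

$$\alpha_kp_{ki}=x_{ki}>\delta.\tag{3.3}$$

By P2, $x_i^*\le x_{k+1,i}=0$, and hence $x_{0i}\le2\delta$. Since the directions decrease,

$$\Big(\sum_{m<k}\alpha_m\Big)p_{ki}\le\sum_{m<k}\alpha_mp_{mi}=x_{0i}-x_{ki}<\delta<\alpha_kp_{ki}.$$

Division by $p_{ki}>0$ gives (3.1). ∎

**THEOREM 3.2.** *Suppose that* M1 *and* M2 *hold, $0<\epsilon<\Delta$, and $J=\lceil\log_2(\Delta/\epsilon)\rceil$. The TA returns a point with $0\le x-x^*\le\epsilon\mathbf 1$ after at most*

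$$1+\frac{J(J+5)}2$$

*unconstrained minimizations, including the computation of $z$. The iterates are feasible, and their cost is nonincreasing.*

*Proof.* We show by induction that each phase starts at a point satisfying

$$x\in\mathcal S,\qquad x\le z+\Delta\mathbf 1,\qquad x-x^*\le E\mathbf 1.\tag{3.4}$$

For the first phase, this is P3. Suppose that (3.4) holds at the start of phase $j$. By (3.2) and P3, $y_0\ge z$, so $p_0\le\Delta\mathbf 1$. If step 0 is blocked, then (3.3) gives

$$\alpha_0>\delta/\Delta=2^{-j}.$$

By (3.1), each further blocked step more than doubles the sum of the stepsizes. Hence, if steps $0,\dots,k$ are blocked and $k\ge1$, then

$$1>\alpha_k>2^{k-1}\alpha_0>2^{k-1-j}.$$

It follows that $k\le j$. Thus the phase has at most $j+1$ blocked steps, followed by one full step.

After the full step, each index satisfies $x_i\le\delta$ or $g_i(x)=0$. By P4 with $\tau=0$, we have $x-x^*\le\delta\mathbf 1$. This establishes (3.4) for the next phase. There are $J$ phases, and $\sum_{j=1}^J(j+2)=J(J+5)/2$. The cost does not increase, because $f$ is convex and $f(y_k)\le f(x_k)$. ∎

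## 4. Uniform linear convergence

The first direction in a phase of the TA can be much longer than $\delta$, which accounts for the second factor of $J$. We now add a proximal term that keeps every step shorter than $\delta$. The subproblem is

$$\min\Big\{f(y)+\frac1{2\delta}\sum_{i=1}^ng_i(x)(y_i-x_i)^2:\ y_i=x_i\ \text{ for } i\in\mathcal W\Big\}.\tag{4.1}$$

It need not be solved exactly. We accept any $y$ that agrees with $x$ on $\mathcal W$ and satisfies

$$0\le r_i\le\frac{g_i(x)}{12}\quad\text{for } i\notin\mathcal W,\qquad\text{where } r_i=g_i(y)+\frac{g_i(x)}\delta(y_i-x_i).\tag{4.2}$$

The exact minimizer has $r_i=0$ outside $\mathcal W$.

REGULARIZED THRESHOLD ALGORITHM (RTA).

Compute $z$ and $\Delta$. Set $x=z+\Delta\mathbf 1$ and $E=\Delta$.

While $E>\epsilon$

1. Set $\delta=E/3$.
2. Repeat five times: set $\mathcal W=\{i:x_i\le\delta\}$, solve (4.1) to the accuracy (4.2), and set $x=y$.
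3. Set $E=E/2$.

End

There is no line search and no projection. The next lemma shows that the iterates nevertheless remain feasible. It also shows that a free variable either moves by a good fraction of $\delta$ or loses a good fraction of its gradient.

**LEMMA 4.1.** *Suppose that* M1 *and* M2 *hold, $x\in\mathcal S$, and $y=x-p$ is produced by one step of the RTA. Then $0\le p\le\delta\mathbf 1$, $y\in\mathcal S$, and*

$$g_i(y)\le\Big(\frac{p_i}\delta+\frac1{12}\Big)g_i(x)\quad\text{for } i\notin\mathcal W.\tag{4.3}$$

*Proof.* Let $D=\operatorname{diag}(g(x))/\delta$. The vector $p$ vanishes on $\mathcal W$. Outside $\mathcal W$, (4.2) gives

$$0\le((A+D)p)_i=g_i(x)-r_i\le g_i(x)\le((A+D)\delta\mathbf 1)_i.$$

Applying P1 to $-p$ and to $p-\delta\mathbf 1$, we obtain $0\le p\le\delta\mathbf 1$. Since $x_i>\delta$ outside $\mathcal W$, it follows that $y\ge0$.

For $i\in\mathcal W$, M1 gives $(Ap)_i\le0$, so $g_i(y)\ge g_i(x)\ge0$. For $i\notin\mathcal W$, we have $g_i(y)=r_i+g_i(x)p_i/\delta$, which is nonnegative and satisfies (4.3). ∎

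**THEOREM 4.2.** *Suppose that* M1 *and* M2 *hold. After $j$ phases, the iterate of the RTA lies in $\mathcal S$ and satisfies*

$$0\le x-x^*\le2^{-j}\Delta\mathbf 1.$$

*Hence, for $0<\epsilon<\Delta$, the RTA reaches sup-norm error $\epsilon$ with at most $1+5\lceil\log_2(\Delta/\epsilon)\rceil$ unconstrained minimizations.*

*Proof.* The case $j=0$ is P3. Suppose that a phase starts at $x_0\in\mathcal S$ with $x_0-x^*\le E\mathbf 1=3\delta\mathbf 1$, and let $x_{k+1}=x_k-p_k$, $0\le k\le4$, be its iterates. By Lemma 4.1 and P2,

$$\sum_{k=0}^4p_{ki}=x_{0i}-x_{5i}\le x_{0i}-x_i^*\le3\delta\quad\text{for each } i.$$

If $x_{5i}>\delta$, then $i$ was free in all five steps, since the iterates decrease. By (4.3) and the arithmetic-geometric mean inequality,

$$g_i(x_5)\le g_i(x_0)\prod_{k=0}^4\Big(\frac{p_{ki}}\delta+\frac1{12}\Big)\le\Big(\frac35+\frac1{12}\Big)^5g_i(x_0)\le\frac16g_i(x_0).$$

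Thus $\mathcal U(x_5;x_0,\delta,1/6)$ is empty. By P4,

$$0\le x_5-x^*\le\Big(\frac E3+\frac E6\Big)\mathbf 1=\frac E2\mathbf 1.\qquad∎$$

Both algorithms can be made to terminate exactly. At the end of each phase, after $E$ has been halved, minimize $f$ with the components in $\{i:x_i\le E\}$ fixed at zero. Stop if the result satisfies the optimality conditions, and otherwise discard it.

**COROLLARY 4.3.** *Suppose that* M1 *and* M2 *hold and $\Delta>0$. Let $J^*$ be the least positive integer such that $2^{-J^*}\Delta$ is smaller than every positive component of $x^*$. With $\epsilon=0$ and the test above, the TA finds $x^*$ with at most $1+J^*(J^*+7)/2$ unconstrained minimizations, and the RTA finds it with at most $1+6J^*$.*

*Proof.* After phase $J^*$ we have $x^*\le x\le x^*+E\mathbf 1$, where $E=2^{-J^*}\Delta$. Hence $\{i:x_i\le E\}=\{i:x_i^*=0\}$, and the minimizer with these components fixed at zero is $x^*$. The test adds one minimization per phase. ∎

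The multipliers do not appear in this bound. They may be zero or arbitrarily small.

*Remark.* In the error bounds above, symmetry is needed only for P1 and for writing the linear systems as minimizations. Property P1 holds for every nonsingular M-matrix with $A\mathbf 1\ge0$, because the principal submatrices of $A+D$ have nonnegative inverses [4]. The same iteration bounds therefore hold for the associated linear complementarity problem. This includes discounted optimal stopping for any finite Markov chain, where the count depends on the chain and the discount factor only through $\Delta/\epsilon$.

## 5. A lower bound

We next show that the linear rate in Theorem 4.2 cannot be replaced by a superlinear rate that is uniform in the dimension.

Consider a deterministic method that knows $n$ and $b$ and accesses $A$ only through *calls*. In a call, the method chooses an index set $\mathcal W$, vectors $a$ and $r$, and a diagonal matrix $D\ge0$. It receives $y$ and $Ay$, where

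$$y_i=a_i\ \text{ for } i\in\mathcal W,\qquad((A+D)y)_i=r_i\ \text{ for } i\notin\mathcal W.\tag{5.1}$$

Its storage and other computation are unrestricted. A gradient evaluation is a call in which $\mathcal W$ contains every index. Each step of the TA or the RTA is one call, and the RTA uses one further call for its first gradient.

**THEOREM 5.1.** *Let $K\ge1$ and $n=(K+2)^216^{K+2}$. There is a vector $b\in\mathbb R^n$ with the following property. For every deterministic method that makes at most $K$ calls, there is a matrix $A$ satisfying* M1 *and* M2*, with eigenvalues in $[1/2,3/2]$, for which the output $x$ satisfies*

$$\|x-x^*\|_\infty\ge2^{-4K-6}\ge2^{-4K-7}\Delta.$$

*Proof.* We construct $A$ while the method runs, in the manner of a resisting oracle [22]. We may assume that exactly $K$ calls are made. Let $q=K+2$ and $N=q\,16^{K+2}$. Divide the indices into blocks $0,\dots,K+1$ of size $N$, and let $\mathbf 1_j$ be the indicator vector of block $j$.

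*Step* 1 (*admissible pairs*). A pair $(v,w)$ of vectors supported in block $j$ is admissible if the following conditions hold:

- Both vectors have entries in $[-1,1]$ and sum to zero.
- All but at most $q$ entries of $v$ in the block equal $\pm1$.
- $w$ vanishes outside $\{i:v_i=1\}$, and all but at most $q$ of its entries in this set equal $\pm1$.

At a vertex of the intersection of a cube $[-1,1]^m$ with $q$ hyperplanes through the origin, at most $q$ entries differ from $\pm1$; this observation is familiar from [2]. Consequently, we can choose an admissible pair with $v$ orthogonal to any $q-1$ given vectors, and with $w$ orthogonal to any $q-1$ given vectors that may depend on $v$.

For an admissible pair, the number of entries of $v$ equal to 1 lies in $[N/2-q,N/2]$. Since $w$ sums to zero, $\|w^+\|_1=\|w\|_1/2$ lies in $[N/4-q,N/4]$. It follows that

$$\mathbf 1^{\mathsf T}w^+,\quad v^{\mathsf T}w^+,\quad w^{\mathsf T}w^+\ \in\ [N/4-2q,\ N/4].\tag{5.2}$$

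*Step* 2 (*the instances*). Given admissible pairs $(v_j,w_j)$ on the blocks, define

$$A_0=I-\frac1{4N}\sum_{j=1}^{K+1}(\mathbf 1_j\mathbf 1_{j-1}^{\mathsf T}+\mathbf 1_{j-1}\mathbf 1_j^{\mathsf T}),\qquad A_j=A_{j-1}-\frac1{4N}(w_jv_{j-1}^{\mathsf T}+v_{j-1}w_j^{\mathsf T}),$$

and let $A=A_{K+1}$. Each matrix $I-A_j$ is symmetric and nonnegative, with row sums at most $1/2$. Hence $A_j$ satisfies M1, its eigenvalues lie in $[1/2,3/2]$, $A_j\mathbf 1\ge\frac12\mathbf 1$, and $\|A_j^{-1}\|_\infty\le2$.

Let $\gamma_j=16^{-j}$, let $c_j=16^{-j-2}$ for $j\le K$, and let $c_{K+1}=0$. Fix $(v_0,w_0)$ in advance and put

$$b=w_0^+-c_0(\mathbf 1_0+v_0)-\sum_{j=1}^{K+1}(\gamma_j+2c_j)\mathbf 1_j.$$

Then $\|b\|_\infty\le1$, so $\Delta\le2$.

Let $\hat x=\sum_{j=0}^{K+1}\gamma_jw_j^+$. Suppose for the moment that each inner product in (5.2) is replaced by $N/4$. On block $j\ge1$, the product $A\hat x$ then becomes

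$$\gamma_jw_j^+-\gamma_j(\mathbf 1_j+w_j)-c_j(\mathbf 1_j+v_j),$$

and on block 0 it agrees with $b$. Each component involves at most four of these inner products, with coefficients of magnitude at most $1/(4N)$. Therefore,

$$A\hat x-b=\sum_{j=1}^{K+1}\big[\gamma_jw_j^-+c_j(\mathbf 1_j-v_j)\big]+e,\qquad\|e\|_\infty\le\frac{2q}N.$$

The sum is nonnegative and vanishes wherever $\hat x$ is positive. Thus $\hat x$ solves (1.2) with $b$ replaced by $b+e$.

Since $A\mathbf 1\ge\frac12\mathbf 1$, adding $2\|e\|_\infty\mathbf 1$ to the solution of either problem gives a point in the set $\mathcal S$ of the other. By P2,

$$\|x^*-\hat x\|_\infty\le4q/N=\gamma_{K+1}/4.\tag{5.3}$$

*Step* 3 (*the answers*). Suppose that calls $1,\dots,j-1$ have returned $y_1,\dots,y_{j-1}$, and that the pairs on blocks $0,\dots,j-1$ have been chosen. For call $j$, let $\bar y$ solve (5.1) with the matrix $A_{j-1}$. Let $H$ be the inverse of the principal submatrix of $A_{j-1}+D$ outside $\mathcal W$, padded with zeros. Choose an admissible pair on block $j$ with

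$$v_j\perp y_1,\dots,y_{j-1},\ \bar y,\ Hv_{j-1},\qquad w_j\perp y_1,\dots,y_{j-1},\ Hv_j.$$

Answer the call using $A_j$. The answer satisfies

$$y_j=\bar y+H(A_{j-1}-A_j)y_j\in\operatorname{span}\{\bar y,Hv_{j-1},Hw_j\}.$$

Since $H$ is symmetric, $v_j$ is orthogonal to all three vectors, and hence to $y_j$.

After the last call, choose an admissible pair on block $K+1$ with $w_{K+1}\perp y_1,\dots,y_K$. For every $i>j$, both $w_i$ and $v_{i-1}$ are orthogonal to $y_j$. Hence $Ay_j=A_jy_j$, and all the answers are correct for $A$. They remain correct if $w_{K+1}$ is replaced by $-w_{K+1}$.

The method has the same output on these two instances. Their vectors $\hat x$ differ by $\gamma_{K+1}$ in the sup-norm. By (5.3), their solutions differ by at least $\gamma_{K+1}/2$. On one of them, the error is at least $\gamma_{K+1}/4=2^{-4K-6}$. ∎

## 6. Nonlinear costs and two-sided bounds

We return to (1.1). With two-sided bounds, the multiplier of a fixed variable can change sign, and the monotonicity used above is lost. We therefore replace the fixed variables by steep diagonal terms. Define

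$$m=(l+u)/2,\qquad R=\|u-l\|_\infty,\qquad\mathcal B'=\{x:\|x-m\|_\infty\le R\}.$$

We assume the following.

N1. $f$ is convex and continuously differentiable on $\mathbb R^n$, and the bounds $l<u$ are finite.

N2. There is a constant $\chi\ge1$ such that for all $x$ and $y$ and all positive diagonal matrices $D$,

$$\|x-y\|_\infty\le\chi\,\|x-y+D^{-1}(g(x)-g(y))\|_\infty .$$

N3. $\|g(x)\|_\infty\le G$ on $\mathcal B'$, and $0<\epsilon\le\min\{G,\min_i(u_i-l_i)\}$.

Condition N2 is a weak form of the maximum principle. For a quadratic, $\chi$ measures how much minimization on a face can amplify a change in the fixed variables.

**PROPOSITION 6.1.** *Condition* N2 *holds with $\chi=1$ in each of the following cases:*

(a) *$f$ is twice continuously differentiable, and its Hessian satisfies $h_{ii}\ge\sum_{j\ne i}|h_{ij}|$ everywhere.*

(b) *$f$ is a finite sum of terms $\phi(x_i)$ and $\phi(x_i\pm x_j)$, where each $\phi$ is convex and differentiable.*

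*If $f$ is any quadratic with a positive definite Hessian $A$, then* N2 *holds with*

$$\chi=\max\Big\{1,\ \max_{\mathcal F}\|A_{\mathcal F\mathcal F}^{-1}A_{\mathcal F\mathcal F^c}\|_\infty\Big\},\tag{6.1}$$

*where $\mathcal F$ ranges over the nonempty proper subsets of the indices.*

*Proof.* Let $v=x-y$. After interchanging $x$ and $y$ if necessary, choose $i$ with $v_i=\|v\|_\infty$. It suffices to show that $g_i(x)\ge g_i(y)$. In case (a), this follows by integrating the Hessian along the segment from $y$ to $x$. In case (b), each term that contains $x_i$ can be written as a convex function of $x_i$ or of $x_i\pm x_j$. Its argument is at least as large at $x$ as at $y$, and so is its derivative.

For a quadratic, N2 says that $\|(A+D)^{-1}Da\|_\infty\le\chi\|a\|_\infty$ for every $a$. We use a convex hull argument of the type found in [3]. The vector $v=(A+D)^{-1}Da$ minimizes $v^{\mathsf T}Av+\sum_id_i(v_i-a_i)^2$. Allow $d_i\in[0,\infty]$, where $d_i=\infty$ means that $v_i=a_i$. By the Sherman–Morrison formula, when only $d_i$ varies, $v$ stays on the segment joining its values at $d_i=0$ and $d_i=\infty$. Applying this to each index in turn, we find that $v$ is a convex combination of vectors that equal $a$ on some set $\mathcal F^c$ and equal $-A_{\mathcal F\mathcal F}^{-1}A_{\mathcal F\mathcal F^c}a_{\mathcal F^c}$ on $\mathcal F$. This gives (6.1). ∎

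Case (b) includes the graph $p$-Laplacian energy for every $p>1$. No Lipschitz constant for the gradient and no modulus of convexity are required.

EPA PARAMETERS.

$$\theta=\frac1{50\chi^2},\qquad\Gamma=\frac G\theta,\qquad\sigma=\frac\epsilon{2R},\qquad\Lambda=2\ln\frac{8GR}{\theta^2\epsilon^2},\qquad\omega=\frac\theta\Lambda.$$

For $\eta>0$, let $U_i=e^{(x_i-u_i)/\eta}$ and $L_i=e^{(l_i-x_i)/\eta}$, and define

$$\psi_i(x,\eta)=\Gamma(U_i-L_i)+\sigma(x_i-m_i),\qquad h_i(x,\eta)=\Gamma(U_i+L_i)+\sigma\eta.$$

Thus $h_i/\eta=\partial\psi_i/\partial x_i$.

EXPONENTIAL PENALTY ALGORITHM (EPA).

Set $x=m$ and $\eta=R$.

While $\eta>\epsilon/\Lambda$

1. Set $\eta=\eta/(1+\omega)$ and $D=\operatorname{diag}(h(x,\eta))/\eta$.
2. Approximately minimize the strongly convex function
$$f(y)+\psi(x,\eta)^{\mathsf T}(y-x)+\tfrac12(y-x)^{\mathsf T}D(y-x)$$
over $\mathbb R^n$, stopping when its gradient $r$ satisfies $|r_i|\le\frac\theta2h_i(x,\eta)$ for each $i$.
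3. Set $x=y$.

End

When $f$ is quadratic, step 2 is a linear system. By N3, $\Lambda>1$. Since $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}=\theta\sigma\epsilon/(4\Gamma)$, we have

$$\Gamma e^{-\Lambda}\le\theta\sigma\eta/2\quad\text{whenever }\eta\ge\epsilon/(2\Lambda).\tag{6.2}$$

Every value of $\eta$ in the EPA lies in $[\epsilon/(2\Lambda),R]$.

We say that $x$ is *centered* at $\eta$ if $x\in\mathcal B'$ and

$$|g_i(x)+\psi_i(x,\eta)|\le\theta h_i(x,\eta)\quad\text{for each } i.\tag{6.3}$$

**LEMMA 6.2.** *Suppose that* N1–N3 *hold and that $x$ is centered at $\eta\le R$. Then for each $i$, either $l_i<x_i<u_i$ or $|x_i-m_i|\le\eta/20$.*

*Proof.* By symmetry, it suffices to consider $x_i\ge u_i$. Then $U_i\ge1\ge L_i$. Using (6.3), $|g_i(x)|\le\theta\Gamma$, and $\sigma\eta\le\Gamma$, we obtain

$$U_i-L_i\le\theta(2+U_i+L_i)\le4\theta U_i.$$

Hence $e^{-2(x_i-m_i)/\eta}=L_i/U_i\ge0.92$, which gives $x_i-m_i\le\eta/20$. ∎

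**THEOREM 6.3.** *If* N1–N3 *hold, then the EPA returns a point $x\in\mathcal B$ with $\|d^1(x)\|_\infty\le\epsilon$ after at most*

$$\lceil100\chi^2\Lambda^2\rceil=O\Big(\chi^2\ln^2\frac{2\chi GR}{\epsilon^2}\Big)$$

*approximate unconstrained minimizations.*

*Proof.* Initially, $\psi(m,R)=0$ and $h_i(m,R)\ge2\Gamma e^{-1/2}\ge\Gamma$, so $m$ is centered at $R$. We show that each iteration preserves centering. Suppose that $x$ is centered at $\eta$, and let $\eta'=\eta/(1+\omega)$. Primes denote quantities evaluated at $(x,\eta')$.

*The change in $\eta$.* Let $a$ be the exponent in $U_i$ or $L_i$, and let $a'=(1+\omega)a$. By Lemma 6.2, $a\le1/20$. If $a\ge-\Lambda$, then $|a-a'|\le\theta$, and

$$|e^a-e^{a'}|\le(e^\theta-1)e^{a'}\le1.1\theta e^{a'}.$$

If $a<-\Lambda$, then (6.2) gives $\Gamma|e^a-e^{a'}|\le\theta\sigma\eta'/2$. Adding the bounds for the two exponentials, we obtain

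$$\Gamma(|U_i-U_i'|+|L_i-L_i'|)\le1.1\theta h_i'.$$

Thus $|\psi_i-\psi_i'|\le1.1\theta h_i'$ and $h_i\le(1+1.1\theta+\omega)h_i'\le1.1h_i'$. By (6.3),

$$|g_i(x)+\psi_i'|\le3\theta h_i'.\tag{6.4}$$

*The minimization.* The point $y$ in step 2 satisfies

$$y-x+D^{-1}(g(y)-g(x))=D^{-1}(r-g(x)-\psi').$$

By (6.4) and the tolerance on $r$, the right side has sup-norm at most $3.5\theta\eta'$. Let $s=\|y-x\|_\infty/\eta'$. Condition N2 gives $s\le3.5\chi\theta$, and therefore

$$s\le0.07,\qquad s^2\le\theta/4.$$

By Lemma 6.2, $\|x-m\|_\infty\le R/2$, so $y\in\mathcal B'$. Moreover,

$$g(y)+\psi(y,\eta')=r+\big[\psi(y,\eta')-\psi'-D(y-x)\big].$$

Since $|e^t-1-t|\le t^2$ for $|t|\le1$, the $i$th component of the bracket has magnitude at most $s^2h_i'$. Also, $h_i'\le e^sh_i(y,\eta')$. Consequently,

$$|g_i(y)+\psi_i(y,\eta')|\le\tfrac34\theta e^{0.07}h_i(y,\eta')\le\theta h_i(y,\eta').$$

Thus $y$ is centered at $\eta'$.

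*Termination.* At the end, $\eta\le\epsilon/\Lambda\le u_i-l_i$ for each $i$, so Lemma 6.2 gives $x\in\mathcal B$. If $x_i-l_i>\epsilon$, then $L_i\le e^{-\Lambda}$. By (6.2) and (6.3),

$$g_i(x)\le-\psi_i+\theta h_i\le2\Gamma e^{-\Lambda}+\frac{\sigma R}2+\theta\sigma\eta\le\sigma R<\epsilon.$$

Similarly, $g_i(x)>-\epsilon$ if $u_i-x_i>\epsilon$. Together these give $\|d^1(x)\|_\infty\le\epsilon$.

Finally, $\ln(R/\epsilon)\le\Lambda/2$ by N3, $\ln\Lambda\le\Lambda/2$, and $\ln(1+\omega)\ge\omega/2$. The number of iterations is therefore

$$\left\lceil\frac{\ln(R\Lambda/\epsilon)}{\ln(1+\omega)}\right\rceil\le\left\lceil\frac{2\Lambda}\omega\right\rceil=\lceil100\chi^2\Lambda^2\rceil.\qquad∎$$

*Remark.* The entries of $D$ lie in $[\sigma,\sigma+6\Gamma\Lambda/\epsilon]$, and the tolerance in step 2 is met when $\|r\|_\infty\le\theta\sigma\epsilon/(4\Lambda)$. Suppose that $f$ is quadratic with a diagonally dominant Hessian $A$, and that $\|A\|$, $G$, $R$, and $1/\epsilon$ are polynomial in $n$. Then each subproblem is a symmetric diagonally dominant system with polynomial condition number and inverse polynomial tolerance. With the randomized solver of Peng and Spielman [24], the entire box constrained problem is solved in nearly linear work and polylogarithmic parallel depth.

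## 7. Preconditioning

The cost itself need not obey a maximum principle. It is enough that a preconditioner does. Let $M$ be symmetric, positive definite, and diagonally dominant, and write $\|v\|_M^2=v^{\mathsf T}Mv$.

**COROLLARY 7.1.** *Suppose that the bounds $l<u$ are finite, $f$ is twice continuously differentiable near $\mathcal B$, and*

$$\mu M\preceq\nabla^2f(x)\preceq\lambda M\quad\text{on }\mathcal B,\qquad 0<\mu\le\lambda.$$

*Let $Q\ge2$ be an upper bound for $n$, $\|M\|$, $\|M^{-1}\|$, $\lambda/\mu$, $R$, $1/\min_i(u_i-l_i)$, $\max_{\mathcal B}\|g\|_\infty/\lambda$, and $1/\epsilon$. Given $M$, $\mu$, $\lambda$, and $Q$, a point $x\in\mathcal B$ with $\|x-x^*\|_M\le\epsilon$ can be computed with $O((\lambda/\mu)\ln Q)$ gradient evaluations and $O((\lambda/\mu)\ln^3Q)$ linear systems whose matrices are $M$ plus a positive diagonal matrix.*

*Proof.* For $x\in\mathcal B$, define

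$$T(x)=\arg\min_{y\in\mathcal B}\Big\{\frac1\lambda g(x)^{\mathsf T}y+\frac12\|y-x\|_M^2\Big\}.\tag{7.1}$$

This is the projection of $x-\lambda^{-1}M^{-1}g(x)$ onto $\mathcal B$ in the norm $\|\cdot\|_M$. By the Hessian bounds, $T$ is a contraction in that norm with factor $1-\mu/\lambda$, and its fixed point is $x^*$.

The cost in (7.1) satisfies N2 with $\chi=1$, and its gradient is bounded by $3Q^3$ on $\mathcal B'$. Apply the EPA to it with tolerance $Q^{-7}$. By Theorem 6.3, this takes $O(\ln^2Q)$ linear systems.

For a quadratic with Hessian $M$, the error bound [18, Prop. 2.1, P8] states that the distance from $y$ to the constrained minimizer is at most $(1+\|M\|)\|M^{-1}\|\,\|d^1(y)\|$. Hence the computed point satisfies

$$\|y-T(x)\|_M\le2Q^3Q^{-7}\le\frac{\epsilon\mu}{2\lambda}.$$

Starting from $m$, for which $\|m-x^*\|_M\le Q^2$, the error after $k$ such steps is at most $(1-\mu/\lambda)^kQ^2+\epsilon/2$. Take $k=\lceil(\lambda/\mu)\ln(2Q^3)\rceil$. ∎

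*Remark.* Under the usual mesh quality assumptions, finite element matrices for scalar uniformly elliptic problems have diagonally dominant preconditioners for which $\lambda/\mu$ is independent of the mesh size [7]. Corollary 7.1 therefore also applies to discretizations whose stiffness matrices violate the sign condition in M1.

## 8. Conclusions

We have bounded the number of unconstrained problems needed to handle bounds when a maximum principle holds. For quadratics satisfying M1 and M2 with lower bounds, a primal active set method with a decreasing threshold needs $O(\log^2(\Delta/\epsilon))$ subproblems. A diagonal proximal term reduces this to $O(\log(\Delta/\epsilon))$, which is the best dimension-independent order for deterministic methods in the model of section 5. These bounds hold from the first iteration and do not depend on conditioning or degeneracy. For diagonally dominant convex costs on a bounded box, the number of regularized subproblems is polylogarithmic in the accuracy, the box size, and the gradient bound.

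We do not know whether the second logarithm in Theorem 3.2 or Theorem 6.3 can be removed, or whether two-sided bounds admit a polylogarithmic bound without diagonal terms. We have not carried out numerical experiments, and the constants in section 6 were chosen for ease of proof.
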